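# The Trimmed Kernel Density-Based Regression Estimate: A Corrected Limit Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

*Yao and Zhao (2013) estimate regression coefficients by maximizing a likelihood built from a kernel density estimate of preliminary residuals. Their main theorem says that the result has the limit law of the oracle maximum likelihood estimate. We show that the theorem is false as stated, and we give a short proof of a corrected version. Like the original proof, ours treats the trimmed estimate, with bounded covariates and a smooth symmetric error density. It covers the whole original range of bandwidths. The oracle limit holds for every root-n consistent initial estimate if and only if the covariates have mean zero. In a model with an intercept it holds for the slopes. If the density estimate is symmetrized, it holds for all coefficients, whatever the covariate mean. The proof rests on one integration-by-parts inequality and uses no U-statistics.*

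**Keywords** Adaptive estimation; Kernel density estimate; Linear regression; Oracle property; Trimming.

**Mathematics Subject Classification** 62J05; 62G20.

## 1. Introduction

Consider independent observations from the model

$$y_i=\mathbf x_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which $\mathbf x_i\in\mathbb R^p$ is independent of $\epsilon_i$, and $\epsilon_i$ has an unknown density $f$. Put

$$\ell'=f'/f,\quad \mathcal I=E\{\ell'(\epsilon)^2\},\quad \mu=E(\mathbf x),\quad M=E(\mathbf x\mathbf x^T),\quad V=\mathcal I M.$$

The kernel density-based regression estimate (KDRE) $\hat\beta$ of Yao and Zhao (2013) maximizes a likelihood in which $f$ is estimated from the residuals of an initial estimate $\tilde\beta$. Their Theorem 2.1 asserts that, for any root-$n$ consistent $\tilde\beta$,

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,V^{-1}).\tag{1.2}$$

This is the limit for the oracle maximum likelihood estimate, which knows $f$.

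Adaptation to an unknown error law was developed by Stone (1975), Bickel (1982) and Schick (1993), among others. Centering the covariates and symmetrizing the estimated score are both ideas from that literature. The proof of Yao and Zhao follows Linton and Xiao (2007): it expands the reciprocal of the density estimate and bounds the resulting terms using U-statistics. De Gooijer and Reichardt (2021) study an iterated KDRE. The closest recent result is that of Liu and Mu (2026), who obtain the oracle limit for lagged inputs with mean zero. Their regressors may be dependent and unbounded. However, they take a bandwidth exponent between $1/8$ and $1/6$, and their theorem assumes a density bounded below on its support and a well-separated population maximum. We compare only statements with these two later papers; our comparison of proofs is with Yao and Zhao.

The assertion (1.2) cannot be proved in its stated generality. Take $\mathbf x\equiv1$. The estimated likelihood, trimmed or not, then depends on $(\beta,\tilde\beta)$ only through $\beta-\tilde\beta$. Replacing $\tilde\beta$ by the equally admissible $\tilde\beta+n^{-1/2}$ moves every maximizer by $n^{-1/2}$, so (1.2) cannot hold for both choices.

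We therefore determine the correct expansion. For the trimmed estimate, under the conditions of Yao and Zhao, we prove the following.

1. The limit (1.2) holds for all admissible $\tilde\beta$ exactly when $\mu=0$. In a model with an intercept, the slopes have the oracle limit.
2. With a symmetrized density estimate, (1.2) holds for every $\mu$.

The simplification comes from viewing the likelihood as a function of both $\beta$ and the initial value. One inequality, valid for data-dependent functions, replaces its Hessian by an integral. The score is then needed at a single point, where both arguments equal $\beta_0$. There the fitted density depends on the errors alone, and we can condition on them. No U-statistics, expansion of a reciprocal, or quadratic Taylor remainder are needed. The same inequality shows that the global maximizer is consistent, a step the original proof omits.

Section 2 states the results, Sec. 3 relates them to published simulations, and Sec. 4 summarizes. The conditions and proofs are in the Appendix.

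## 2. Kernel Density Based Regression Estimate

### 2.1. *The Estimation Method*

For a kernel $K$ and bandwidth $h$, let $K_h(t)=K(t/h)/h$ and

$$\tilde f(t)=\frac1n\sum_{j=1}^nK_h(t-y_j+\mathbf x_j^T\tilde\beta).$$

Let $\tilde f_{-i}$ be the same expression without its $i$th term. Yao and Zhao introduce the criterion $\sum_i\log\tilde f_{-i}(y_i-\mathbf x_i^T\beta)$, but carry out their proof for a trimmed version.

Their conditions make such a modification necessary. For logistic errors, the gap between the two largest errors has an exponential limit law. Since $K$ has bounded support and $h\to0$, the untrimmed criterion equals $-\infty$ throughout any shrinking neighborhood of $\beta_0$, with probability tending to one.

Following their proof, take $b=h^r$ with $0<r<1/2$. Let $G_b$ be nondecreasing and twice continuously differentiable, equal to $0$ below $b$ and to $1$ above $2b$. We make explicit the usual scaling $G_b^{(k)}=O(b^{-k})$, $k=1,2$, which holds when $G_b(s)=G(s/b)$. Define the trimmed logarithm

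$$L(s)=\int_0^s\frac{G_b(z)}z\,dz$$

and the criteria

$$Q(\beta)=\sum_{i=1}^nL\{\tilde f(y_i-\mathbf x_i^T\beta)\},\qquad Q^-(\beta)=\sum_{i=1}^nL\{\tilde f_{-i}(y_i-\mathbf x_i^T\beta)\}.\tag{2.1}$$

Then $-\nabla Q/n$ is the trimmed score in Eq. (A.2) of Yao and Zhao. The trimming factor is evaluated at the current residual, as it is when they differentiate that score.

### 2.2. *Asymptotic Result*

**Theorem 2.1.** *Suppose that Conditions C1–C5 of the Appendix hold, and take either criterion in* (2.1). *With probability tending to one it has a unique maximizer $\hat\beta$ over $\mathbb R^p$. Any root-$n$ consistent sequence of stationary points equals $\hat\beta$ with probability tending to one. Moreover,*

$$\sqrt n(\hat\beta-\beta_0)=-V^{-1}\frac1{\sqrt n}\sum_{i=1}^n(\mathbf x_i-\mu)\ell'(\epsilon_i)+M^{-1}\mu\mu^T\sqrt n(\tilde\beta-\beta_0)+o_p(1).\tag{2.2}$$

*Consequently,* (1.2) *holds for every $\tilde\beta$ satisfying C5 if and only if $\mu=0$. When $\mu=0$, symmetry of $f$ is not needed.*

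**Remark 2.1.** Suppose that the first covariate is the constant $1$. Then $M^{-1}\mu=\mathbf e_1$, the first unit vector. Hence (2.2) differs from the oracle expansion $-V^{-1}n^{-1/2}\sum_i\mathbf x_i\ell'(\epsilon_i)$ only in its first coordinate. The slopes thus have the oracle limit for every admissible $\tilde\beta$.

**Remark 2.2.** Suppose further that $\sigma^2=\operatorname{var}(\epsilon)<\infty$ and that $\tilde\beta$ is the least squares estimate. Its residuals sum to zero, so $\mu^T(\tilde\beta-\beta_0)=\bar\epsilon+o_p(n^{-1/2})$. The influence function of $\hat\beta$ is therefore

$$-V^{-1}\mathbf x\,\ell'(\epsilon)+\mathbf e_1\{\epsilon+\ell'(\epsilon)/\mathcal I\}.$$

Since $E\{\epsilon\ell'(\epsilon)\}=-1$, the two terms are uncorrelated, and the limiting covariance is

$$V^{-1}+(\sigma^2-\mathcal I^{-1})\,\mathbf e_1\mathbf e_1^T.\tag{2.3}$$

The excess vanishes only if $\ell'(\epsilon)=-\mathcal I\epsilon$ almost surely, that is, for normal errors. So (1.2) also fails for the usual initial estimate.

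**Remark 2.3.** The step that fails in Yao and Zhao (2013) is their Lemma A.3. It treats the effect of estimating $f$ on the normalized score as $o_p(1)$ even when $\mu\ne0$.

### 2.3. *A Symmetrized Estimate*

Symmetrization, as in Stone (1975) and Bickel (1982), restores the full conclusion. Put $\tilde f_s(t)=\{\tilde f(t)+\tilde f(-t)\}/2$.

**Theorem 2.2.** *Under C1–C5, with probability tending to one, $\sum_iL\{\tilde f_s(y_i-\mathbf x_i^T\beta)\}$ has a unique maximizer $\hat\beta_s$ over $\mathbb R^p$. For any value of $\mu$,*

$$\sqrt n(\hat\beta_s-\beta_0)\xrightarrow{d}N(0,V^{-1}).$$

## 3. Published Simulation Studies

Yao and Zhao simulate a model with an intercept and one $U(0,1)$ covariate, starting from least squares. Let $R=\sigma^2\mathcal I$. Under (1.2), both coefficients would have limiting efficiency $R$ relative to least squares. Formula (2.3) gives $R$ for the slope but $4R/(3+R)$ for the intercept.

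The table uses their reported efficiencies at $n=600$ for the three error laws that satisfy their conditions.

| Error law | Slope, $\hat R$ | $4\hat R/(3+\hat R)$ | Intercept |
|---|---|---|---|
| Normal | 1.020 | 1.015 | 1.010 |
| Contaminated normal | 1.904 | 1.553 | 1.513 |
| Bimodal | 3.358 | 2.113 | 1.918 |

The intercept figures are closer to (2.3) than to (1.2). This is only an illustration, since those simulations use a Gaussian kernel and the untrimmed criterion.

## 4. Summary

Under C1–C5, the trimmed KDRE inherits the error of its initial estimate through the matrix $M^{-1}\mu\mu^T$. This term is absent for covariates with mean zero, does not affect the slopes when there is an intercept, and disappears after symmetrization. We make no claim of asymptotic normality for the untrimmed estimate or for kernels with unbounded support.

## Appendix: Proofs

We use the following conditions.

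**C1.** The pairs $(\mathbf x_i,\epsilon_i)$ are i.i.d., $\mathbf x_i$ is bounded and independent of $\epsilon_i$, $M$ is nonsingular, and $E|\epsilon|<\infty$.

**C2.** The density $f$ is even and has four bounded continuous derivatives, and $\mathcal I<\infty$.

**C3.** The kernel $K$ is an even, compactly supported density with four continuous derivatives.

**C4.** $nh^4\to\infty$ and $nh^8\to0$.

**C5.** $\tilde\beta-\beta_0=O_p(n^{-1/2})$.

These are implied by the conditions of Yao and Zhao, in which nonsingularity of $M$ is implicit. We do not need their third moment or their conditions on $\ell''$ and $\ell'''$. Note that $f$ is bounded and vanishes at infinity, that $\int|f'|\le\mathcal I^{1/2}$, and that $E\ell'(\epsilon)=0$.

### A.1 Proof of Theorem 2.1

Translate the parameter so that $\beta_0=0$. Write $P_n$ and $P$ for the empirical and true averages over $(\mathbf x,\epsilon)$, with any fitted function held fixed. The constants in $O(\cdot)$ and $\lesssim$ are nonrandom and uniform in all arguments, and $n$ is large. Set

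$$\lambda=(\log n/n)^{1/2},\qquad \eta=(h\log n)^{1/2},\qquad \delta=h^{1/2}(\log n)/b.$$

Condition C4 and $r<1/2$ give

$$\lambda\le\eta h^{3/2}\le h\le b^2,\qquad \eta/b\le\delta\to0.\tag{A.1}$$

Also, $L$ vanishes on $[0,b]$, and $|L^{(k)}(s)|\lesssim\max(s,b)^{-k}$ for $k=1,2,3$.

For a trial initial value $\gamma$, define

$$\hat f_\gamma(t)=P_nK_h(t-\epsilon+\mathbf x^T\gamma),\qquad g_\gamma=L(\hat f_\gamma),\qquad q(\beta,\gamma)=P_n\,g_\gamma(\epsilon-\mathbf x^T\beta),$$

and let $S=\nabla_\beta q$. Thus $Q(\beta)=nq(\beta,\tilde\beta)$. By C4 and C5, $\|\tilde\beta\|\le h^2$ with probability tending to one. We restrict $\gamma$ to $\|\gamma\|\le h^2$ throughout.

We first deduce the theorem from the lemmas below. With probability tending to one, Lemma A.5 shows that $Q$ attains its maximum, and does so only in the ball $\|\beta\|<\eta$. By Lemma A.3, $Q$ is strictly concave on that ball. So $\hat\beta$ is unique and is the only stationary point there. As $\sqrt n\,\eta\to\infty$, this also proves the claim about root-$n$ consistent stationary points.

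Integrating the derivative of $S$ along the segment from $(0,0)$ to $(\hat\beta,\tilde\beta)$ gives, by Lemma A.3,

$$0=S(0,0)-\{V+o_p(1)\}\hat\beta+\{\mathcal I\mu\mu^T+o_p(1)\}\tilde\beta.\tag{A.2}$$

Now (2.2) follows from Lemma A.4, together with Lemma A.6(ii) if $\mu\ne0$. Lemma A.6(i) transfers the argument to $Q^-$.

If $\mu=0$, the central limit theorem gives (1.2). Symmetry of $f$ is then unnecessary, because it enters only in Lemma A.6(ii). If $\mu\neq0$, replacing $\tilde\beta$ by $\tilde\beta+\mu/\sqrt n$ shifts (2.2) by $\|\mu\|^2M^{-1}\mu\ne0$, so (1.2) cannot hold for both initial estimates.

It remains to prove the lemmas. The first is a local form of Koksma's integration-by-parts inequality, a device applied to kernel estimates by Schuster (1969).

**Lemma A.1.** *There are events $\Omega_n$, of probability at least $1-2n^{-5}$, on which*

$$\big|(P_n-P)\{w(\mathbf x)\phi(\epsilon-\mathbf x^T\beta)\}\big|\lesssim\lambda\big\{P(\epsilon-\mathbf x^T\beta\in J)^{1/2}+\lambda\big\}\int|\phi'|.$$

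*The bound holds simultaneously for all $\beta\in\mathbb R^p$, monomials $w$ of degree at most two, compact intervals $J$, and continuously differentiable $\phi$ vanishing outside $J$. In particular, $\phi$ may depend on the data.*

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequality (see Cortes et al., 2019, Sec. 3). Suppose that a class of sets picks out at most $N$ subsets of any $2n$ points, and put $u=2\{\log(4N/\alpha)/n\}^{1/2}$. Then, with probability at least $1-2\alpha$, every set $A$ in the class satisfies

$$|P_nA-PA|\le u(PA)^{1/2}+u^2.$$

Apply this with $\alpha=n^{-5}$ to the sets $\{s\le\epsilon-\mathbf x^T\beta\le t,\ \pm w(\mathbf x)>z\}$. These are intersections of three half-spaces in the variables $(\epsilon,\mathbf x,\mathbf x\mathbf x^T)$, so $N$ is polynomial in $n$ and $u\lesssim\lambda$. With $t$ the right endpoint of $J$ and $C$ a bound for $|w|$, write

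$$\phi(e)=\int_J\phi'(s)1(s\le e\le t)\,ds,\qquad w=\int_0^C\{1(w>z)-1(-w>z)\}\,dz.$$

Integrating the inequality over $s$ and $z$ gives the result. □

Primes on $\hat f_\gamma$ and $g_\gamma$ denote derivatives in $t$. To handle both blocks of the Hessian together, let $\partial$ stand for either $\partial/\partial t$ or $\partial/\partial\gamma_l$. Put $c=1$ in the first case and $c=\mu_l$ in the second.

**Lemma A.2.** *On $\Omega_n$, at every $t$,*

$$|\hat f_\gamma-f|\lesssim\eta h,\qquad |\partial\hat f_\gamma^{(k)}-cf^{(k+1)}|\lesssim\eta h^{-k}(f+h)^{1/2}\quad(k=0,1,2).\tag{A.3}$$

*These bounds imply that $g_\gamma$ has compact support and that*

$$|g_\gamma-L(f)|\lesssim h,\quad |\partial g_\gamma-cL'(f)f'|\lesssim\delta,\quad \int|\partial g_\gamma|\lesssim\frac1b,\quad \lambda\int|\partial g_\gamma''|\lesssim\delta.\tag{A.4}$$

*Proof.* Each estimate in (A.3) has the form $P_n\{wK_h^{(m)}(t-\epsilon+\mathbf x^T\gamma)\}$, where $m\le3$ and $w$ is $1$ or a coordinate of $\mathbf x$. Its mean is

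$$E\Big\{w\int K(z)f^{(m)}(t+\mathbf x^T\gamma-hz)\,dz\Big\}=E(w)f^{(m)}(t)+O(h).$$

For $m=0$ the error is $O(h^2)$, since $K$ is even. The kernel window has probability $O[h\{f(t)+h\}]$, and $\int|K_h^{(m+1)}|\lesssim h^{-m-1}$. By Lemma A.1 and (A.1), the deviation from the mean is $O\{\eta h^{1-m}(f+h)^{1/2}\}$. This proves (A.3).

The first two bounds in (A.4) follow because $L'\le1/b$ and $|L''|\lesssim b^{-2}$. Next, $\eta h=o(b)$, so $g_\gamma$ and its derivatives vanish outside the compact set $B=\{f\ge b/2\}$, and $\hat f_\gamma\ge f/2$ on $B$. By Markov's inequality, the length of $B$ is at most

$$2b^{-1/2}+(2/b)P(|\epsilon|>b^{-1/2})\lesssim b^{-1/2}.$$

Integrating the second bound over $B$ gives the third. Finally, on $B$, the chain rule and (A.3) give

$$\begin{aligned}|\partial g_\gamma''|&=\big|L'\,\partial\hat f_\gamma''+L''\,(\hat f_\gamma''\,\partial\hat f_\gamma+2\hat f_\gamma'\,\partial\hat f_\gamma')+L'''\,\hat f_\gamma'^{\,2}\,\partial\hat f_\gamma\big|\\&\lesssim\eta h^{-2}f^{-1/2}+\eta h^{-1}b^{-2}+b^{-3}\ \lesssim\ \eta h^{-2}b^{-1/2},\end{aligned}$$

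where the derivatives of $L$ are evaluated at $\hat f_\gamma$. Hence $\lambda\int|\partial g_\gamma''|\lesssim\lambda\eta/(bh^2)\le\delta$. □

**Lemma A.3.** *On $\Omega_n$, uniformly in $\|\beta\|\le\eta$ and $\|\gamma\|\le h^2$,*

$$\partial S/\partial\beta^T=-V+o(1),\qquad \partial S/\partial\gamma^T=\mathcal I\mu\mu^T+o(1).$$

*Proof.* Every entry has the form $P_n\{w\,\partial g_\gamma'(\epsilon-\mathbf x^T\beta)\}$. In the first matrix, $w=x_kx_l$ and $\partial=\partial/\partial t$. In the second, $w=-x_k$ and $\partial=\partial/\partial\gamma_l$. Lemma A.1, integration by parts and (A.4) give

$$\begin{aligned}P_n\{w\,\partial g_\gamma'(\epsilon-\mathbf x^T\beta)\}&=-E\Big\{w\int\partial g_\gamma(t)f'(t+\mathbf x^T\beta)\,dt\Big\}+O(\delta)\\&=-E(w)\int(\partial g_\gamma)f'+O(\eta/b+\delta)\\&=-cE(w)\int L'(f)f'^2+O(\delta).\end{aligned}$$

The last integral is $E[G_b\{f(\epsilon)\}\ell'(\epsilon)^2]$, which tends to $\mathcal I$ by dominated convergence. □

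**Lemma A.4.** *With $T=\sum_ig_0'(\epsilon_i)$,*

$$\sqrt n\,S(0,0)=-\frac1{\sqrt n}\sum_{i=1}^n(\mathbf x_i-\mu)\ell'(\epsilon_i)-\frac{\mu T}{\sqrt n}+o_p(1).$$

*Proof.* Let $d_i=g_0'(\epsilon_i)-\ell'(\epsilon_i)$. On $\Omega_n$, (A.4) gives $|d_i|\lesssim\delta+|\ell'(\epsilon_i)|1\{f(\epsilon_i)<2b\}$. Since $\mathcal I<\infty$,

$$n^{-1}\sum_id_i^2=o_p(1).\tag{A.5}$$

The remainder in the lemma is $-n^{-1/2}\sum_i(\mathbf x_i-\mu)d_i$, and the $d_i$ depend only on the errors. Given the errors, its mean squared norm is $E\|\mathbf x-\mu\|^2\,n^{-1}\sum_id_i^2=o_p(1)$. The conditional Chebyshev inequality finishes the proof. □

For $\mu=0$, Lemmas A.1–A.4 already prove (1.2) for root-$n$ consistent solutions of the trimmed score equation. The remaining two lemmas treat the global maximizer, the leave-one-out criterion, and $\mu\ne0$.

**Lemma A.5.** *On $\Omega_n$, $q(0,\gamma)-q(\beta,\gamma)\gtrsim\eta^2$ whenever $\|\beta\|\ge\eta$.*

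*Proof.* By Lemma A.1, (A.4) and $\lambda/b\le h$, uniformly in $\beta\in\mathbb R^p$,

$$q(0,\gamma)-q(\beta,\gamma)=E\,D(\mathbf x^T\beta)+O(h),\qquad D(s)=\int L\{f(t)\}\{f(t)-f(t+s)\}\,dt.$$

We bound $D$ by the convexity argument familiar from the Kullback–Leibler divergence. Let $\Phi(v)=\int_0^vL$ and $m=\max f$. We have $L'\ge0$ everywhere and $L'\ge1/m$ on $[m/2,m]$. Hence, for $u,v\in[0,m]$,

$$\Phi(v)-\Phi(u)-L(u)(v-u)=\int_u^v(v-z)L'(z)\,dz\ge\frac{\{(v-m/2)_+-(u-m/2)_+\}^2}{2m}.$$

Put $u=f(t)$ and $v=f(t+s)$, and integrate over $t$. The $\Phi$ terms cancel, leaving

$$D(s)\ge\rho(s)^2/(2m),\qquad \rho(s)=\|\varphi(\cdot+s)-\varphi\|_{L^2},\qquad \varphi=(f-m/2)_+.$$

The fixed function $\varphi$ is nonzero and compactly supported, so $\rho(s)$ is a positive constant for $|s|\ge s_0$, say. The triangle inequality gives $\rho(ks)\le k\rho(s)$ for positive integers $k$. Taking $k=\lceil s_0/|s|\rceil$ yields $D(s)\gtrsim\min(s^2,1)$.

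As $\mathbf x$ is bounded and $M$ is nonsingular, $E\,D(\mathbf x^T\beta)\gtrsim\min(\|\beta\|^2,1)$. The lemma follows because $h=o(\eta^2)$. □

**Lemma A.6.** (i) *Lemmas A.3–A.5 remain true when $q$ is replaced by its leave-one-out version $q^-$, with the same $T$.* (ii) *If $f$ is even, then $T=o_p(\sqrt n)$.*

*Proof.* Both parts concern the effect of deleting one kernel. Write $H_j(t)=K_h(t-\epsilon_j+\mathbf x_j^T\gamma)$ and

$$k_j=n\{L(\hat f_\gamma)-L(\hat f_\gamma-H_j/n)\}=H_ja_j,\qquad a_j=\int_0^1L'(\hat f_\gamma-zH_j/n)\,dz.$$

On $\Omega_n$, (A.3) and C4 show that $F=\hat f_\gamma-zH_j/n$ satisfies $F=f+O(h)$, $\partial F=O(1)$ and $\partial F'=O(1/h)$. Thus $a_j=O(b^{-1})$, $\partial a_j=O(b^{-2})$ and $\partial a_j'=O(b^{-2}h^{-1})$. By the product rule,

$$|k_j|\lesssim\frac1{bh},\qquad |\partial k_j'|\lesssim\frac1{bh^3},\qquad |k_j'(\epsilon_j)|\lesssim\frac1{b^2h}\le\frac1{h^2}\ \text{ when }\gamma=0.\tag{A.6}$$

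The last bound uses $K'(0)=0$.

(i) We have $q-q^-=n^{-2}\sum_jk_j(\epsilon_j-\mathbf x_j^T\beta)$. By (A.6), this difference is $O\{1/(nbh)\}=o(\eta^2)$. Its contribution to the matrices of Lemma A.3 is $O\{1/(nbh^3)\}=o(1)$. Its $\beta$-gradient at $(0,0)$ is $O\{1/(nh^2)\}=o(n^{-1/2})$.

(ii) Take $\gamma=0$. Changing the signs of all the errors changes the sign of $T$, so $ET=0$. The variable $T_j=\sum_{i\ne j}(g_0-k_j/n)'(\epsilon_i)$ does not depend on $\epsilon_j$, and

$$T-T_j=g_0'(\epsilon_j)+P_nk_j'(\epsilon)-k_j'(\epsilon_j)/n.$$

The function $k_j$ is supported within $O(h)$ of $\epsilon_j$. On $\Omega_n$, Lemma A.1 and (A.6) therefore give

$$P_nk_j'(\epsilon)=-\int H_ja_jf'+O\Big(\frac{\lambda h^{1/2}}{bh^2}\Big)=-L'\{f(\epsilon_j)\}f'(\epsilon_j)+O(\delta).$$

The second equality holds because $H_j$ is a density on whose support $a_jf'=L'\{f(\epsilon_j)\}f'(\epsilon_j)+O(h/b^2)$, and $h/b^2\le\delta^2$. By (A.4), the leading term cancels $g_0'(\epsilon_j)$ up to $O(\delta)$. Hence $|T-T_j|\lesssim\delta$ on $\Omega_n$. On any event, $|T|+|T_j|\lesssim n/(bh^2)\lesssim n^2$.

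The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{var}(T)\le\sum_jE(T-T_j)^2$ for square-integrable functions of independent variables, provided $T_j$ does not involve the $j$th variable. Thus

$$ET^2\lesssim n(\delta^2+n^4n^{-5})=o(n).\qquad\square$$

This completes the proof of Theorem 2.1.

### A.2 Proof of Theorem 2.2

Replace $\hat f_\gamma(t)$ by $\{\hat f_\gamma(t)+\hat f_\gamma(-t)\}/2$ in the definitions of $g_\gamma$, $q$ and $S$. Because $f$ is even, (A.3) still holds, now with $c=1$ for $\partial/\partial t$ and $c=0$ for $\partial/\partial\gamma_l$.

The proofs of (A.4), (A.5) and Lemmas A.3 and A.5 use the density estimate only through (A.3). They therefore apply, with $\partial S/\partial\gamma^T=o(1)$. Existence and uniqueness follow as before, and (A.2) becomes

$$0=S(0,0)-\{V+o_p(1)\}\hat\beta_s+o_p(n^{-1/2}).$$

The function $g_0'-\ell'$ is now odd and is determined by $|\epsilon_1|,\dots,|\epsilon_n|$. Given these absolute values and the covariates, the signs of the errors are independent and uniform on $\{-1,1\}$. So $n^{-1/2}\sum_i\mathbf x_id_i$ has conditional mean squared norm $n^{-1}\sum_i\|\mathbf x_i\|^2d_i^2$, which is $o_p(1)$ by (A.5). Hence

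$$\sqrt n\,S(0,0)=-\frac1{\sqrt n}\sum_{i=1}^n\mathbf x_i\ell'(\epsilon_i)+o_p(1)\xrightarrow{d}N(0,V),$$

and the theorem follows. □
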